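# On the Complexity of Solving Limited Memory Influence Diagrams of Every Polytree Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited memory influence diagrams model decision problems in which each action may depend only on a prescribed part of the history. Mauá, de Campos and Zaffalon proved that solving them is NP-hard on one family of polytrees with binary variables and many value nodes. This leaves open which polytrees are hard. We answer that question for tabular diagrams with arbitrary prescribed cardinalities. We assign to every polytree an efficiently computable width $w$, and find optimal strategies in time $2^w$ times a polynomial. Conversely, we show that every polytree of width $w$ encodes every instance of the partition problem with at most $w/3$ numbers. Hence, under a nonuniform form of the Exponential Time Hypothesis, a class of polytrees is solvable in polynomial time exactly when its width is at most logarithmic in its size. With binary variables, the problem is fixed-parameter tractable in the number of value nodes. Finally, for classes of bounded in-degree that are closed under a natural notion of minor, the problem is NP-complete if the class contains one of three families of chains, and is solvable in polynomial time otherwise.

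*Keywords:* decision theory, influence diagrams, probabilistic planning, polytrees, parameterized complexity.

## 1. Introduction

An agent that remembers all of its observations may need exponentially large decision rules. The *limited memory influence diagrams* (limids) of Lauritzen and Nilsson [1] avoid this by fixing in advance the information available to each decision. Finding the best rules can still be difficult, even when the diagram is a polytree and the agent observes nothing.

Mauá, de Campos and Zaffalon showed that the problem is NP-complete for polytrees with ternary variables and one value node [2], although it admits a fully polynomial-time approximation scheme when treewidth and cardinalities are bounded and utilities are nonnegative [3]. They later considered binary variables [4]. With one value node, the reduction of de Campos and Ji [5] and the 2U algorithm of Fagiuoli and Zaffalon [6] solve binary polytrees in polynomial time. With unboundedly many value nodes the problem is NP-complete, which is the main theorem of [4]. Subsequent work studied the complexity of local search [7] and the relation to maximum a posteriori inference [8].

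Each of the two hardness proofs uses one specially designed family of graphs. In an application, however, the graph and the cardinalities are dictated by the domain, and these proofs do not say whether the resulting problem is hard. They do not even settle binary polytrees with two value nodes. For probabilistic inference, lower bounds that hold on every sequence of graphs were obtained by Chandrasekaran et al. [9] and by Kwisthout and Bodlaender [10], following work of Marx [11]. We adopt their point of view. Their bounds are stated in terms of treewidth, which cannot distinguish the cases here, since the known hard limids have treewidth two.

We call the graph of a limid, together with the types and cardinalities of its nodes, its *shape*. In Section 2 we define the *switch width* $w$ of a polytree shape. In Section 3 we extend 2U to an exact algorithm that runs in time $2^w b^{O(1)}$ on inputs of $b$ bits. For binary variables and $\ell$ value nodes this is at most $2^\ell b^{O(1)}$, so the tractable case of [4] extends from one value node to $O(\log b)$ of them.

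Our main result, proved in Section 4, extends the hardness theorem of [4] to every wide polytree. By choosing only the numerical parameters, we encode any partition instance with at most $w/3$ numbers in any given polytree shape of width $w$. The NP-completeness theorems of [2] and [4] are special cases. Under the nonuniform Exponential Time Hypothesis (ETH), in the form stated in Section 4.3, the two bounds determine which classes of polytree shapes are solvable in polynomial time.

In Section 5 we show that, for bounded in-degree, superlogarithmic width always comes from one of three kinds of chain. Two are essentially those of [2] and [4]. The third is a controlled two-state Markov chain whose rewards depend only on the state. Table 1 collects the results.

**Table 1:** Complexity of strategy selection in polytree-shaped limids with tabular parameters.

| class of shapes | complexity | source |
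|---|---|---|
| binary, one value node | P | [4] |
| binary, unboundedly many value nodes | NP-complete | [4] |
| ternary, one value node | NP-complete | [2] |
| binary, $\ell$ value nodes | time $2^\ell b^{O(1)}$ | Corollary 4 |
| any class of logarithmic width | P | Theorem 7 |
| any other class | not in P, under nonuniform ETH | Theorem 7 |
| any class where width $\ge n$ is constructible in time $n^{O(1)}$ | NP-complete | Theorem 7 |
| minor-closed, bounded in-degree | NP-complete if it contains all chains of one kind, otherwise P | Theorem 9 |

## 2. Limited Memory Influence Diagrams

The following planning problem gives rise to the three families that recur in this paper.

> A machine is operated for $n$ periods without inspection. The maintenance decisions $D_1,\dots,D_n$ are binary and are fixed in advance. The condition $S_i$ of the machine in period $i$ depends stochastically on $D_i$ and, for $i>1$, on $S_{i-1}$.
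>
> In the *cost chain*, the conditions are binary, each decision has a cost, and the final condition is rewarded. In the *reward chain*, the conditions are binary, decisions are free, and the condition in every period is rewarded. In the *ternary chain*, $S_1,\dots,S_{n-1}$ are ternary, $S_n$ is binary, and only $S_n$ is rewarded. Figure 1 shows the three diagrams.

```
V1   V2   V3
↑    ↑    ↑
D1   D2   D3          D1   D2   D3       D1   D2   D3
↓    ↓    ↓           ↓    ↓    ↓        ↓    ↓    ↓
S1 → S2 → S3 → V      S1 → S2 → S3       S1 → S2 → S3 → V
                      ↓    ↓    ↓
                      V1   V2   V3
```

**Figure 1:** The cost chain, the reward chain and the ternary chain of length $n=3$.

In general, a limid is based on a directed acyclic graph with *state*, *action* and *value* nodes. Value nodes have no children. Every other node $X$ is a variable with $\kappa(X)\ge2$ values, and is *binary* if $\kappa(X)=2$. Each state node $X$ has a table $P(X\mid \mathrm{Pa}(X))$, and each value node $V$ has a table $V(\mathrm{Pa}(V))$. Domains and tables are listed explicitly, entries are rational numbers written in binary, and $b$ denotes the length of the input.

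A *strategy* $\delta$ gives each action node a *policy*, which maps configurations of its parents to its values. Policies and tables together induce a joint distribution, and hence an expectation $E[U\mid\delta]$ of the utility $U=\sum_V V(\mathrm{Pa}(V))$. The *strategy selection problem* asks for a strategy maximizing this expectation, and for the maximum. Its decision version asks whether the maximum exceeds a given rational number.

The *size* $|H|$ of a shape $H$ is the total number of table entries plus the sum of the cardinalities of the action nodes. Thus $|H|\le b$, and a state or value node has at most $\log_2|H|$ parents. When the problem is restricted to a class of shapes, membership of the input in the class is promised.

### 2.1. Polytrees and Cores

A shape is a *polytree* if its underlying undirected graph is a forest. We often use the following consequence: paths attached to a connected subgraph by different arcs outside it are disjoint outside that subgraph, and never return to it.

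In a polytree, distinct parents of a node have disjoint ancestries, so they are mutually independent under every strategy. For a configuration $y$ of $\mathrm{Pa}(X)$, let $t_X(y)$ be the distribution $P(X\mid y)$ if $X$ is a state node, and the utility if $X$ is a value node. The marginal distribution of $X$, or its expected utility, is then obtained from the marginals $\mu_Y$ of its parents as

$$\Phi_X\big((\mu_Y)_{Y\in \mathrm{Pa}(X)}\big)=\sum_y t_X(y)\prod_{Y\in \mathrm{Pa}(X)}\mu_Y(y_Y).\tag{1}$$

Suppose we iterate (1), starting from point masses at the action nodes. The denominators obtained at $X$ divide the product of the denominators in the tables of $X$ and its ancestors. All numbers therefore have polynomial length.

The *core* of a polytree shape is obtained by deleting the arcs into action nodes, and then keeping only the nodes that lie on a directed path from an action node to a value node. The next lemma is a version of the usual passage to a minimal diagram [1, 4].

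**Lemma 1.** *A polytree-shaped limid has an optimal strategy whose policies are constant. Solving it reduces in polynomial time to solving a limid on its core. Conversely, a limid on the core of $H$ can be extended, in time polynomial in its length and $|H|$, to a limid of shape $H$ with the same maximum expected utility.*

PROOF. By (1), the expected utility is a function of the marginals $\mu_A$ of the action nodes. There is at most one directed path from $A$ to any node, so this function is affine in each $\mu_A$ separately. We can therefore replace the $\mu_A$, one at a time, by point masses without decreasing it. Constant policies realize these point masses, so the arcs into action nodes can be deleted.

Nodes with no path to a value node are now irrelevant. State nodes with no action ancestor have fixed marginals, which can be summed into the tables of their children. Value nodes with no action ancestor contribute a known constant. What remains is a limid on the core.

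For the converse, let the tables of core nodes ignore parents outside the core. Give the other state nodes uniform tables, and the other value nodes zero tables. □

In particular, the decision version is in NP. From now on, parents, children and paths refer to the core, and a strategy is an assignment of values to the action nodes.

### 2.2. Switches and Width

A *fork* is a node with at least two children. A directed path is *unforked* if none of its nodes, except possibly the last, is a fork. A *switch* is an action node, or a binary state node at the end of an unforked path from an action node.

The motivation is as follows. Actions that reach a binary node $X$ along unforked paths affect the utility only through $P(X=1)$. They can be replaced by a single binary choice, namely whether to minimize or to maximize that probability. Choices that have already passed through a fork must be remembered separately.

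Accordingly, a switch $Z$ is *live* at a node $X\neq Z$ if there is a directed path from $Z$ to $X$ on which every binary interior node is strictly preceded by a fork. That fork may be $Z$ itself. Let $L(X)$ be the set of switches live at $X$. The *switch width*, or simply *width*, of $H$ is

$$w(H)=\max_X\sum_{Z\in L(X)}\lceil\log_2\kappa(Z)\rceil ,$$

with $w(H)=0$ if the core is empty. It is computable in polynomial time directly from the definition.

Each chain of length $n$ has width at least $n$. In the cost chain, the forks $D_1,\dots,D_n$ are live at $V$. In the reward chain, $S_1,\dots,S_n$ are switches and are live at $V_n$. In the ternary chain, $D_1,\dots,D_n$ are live at $S_n$.

## 3. Extending the 2U Algorithm

The 2U algorithm [6], as adapted to limids in [4], keeps the least and the greatest probability of each binary variable. We keep these two numbers for every setting of the switches that must be remembered.

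For a state node $X$, let $I(X)$ consist of the members of $L(X)$ whose path to $X$ is unforked. Define

$$O(X)=\begin{cases}\{X\}&\text{if $X$ is an action node,}\\ (L(X)\setminus I(X))\cup\{X\}&\text{if $X$ is a state node and a switch,}\\ L(X)&\text{if $X$ is any other state node.}\end{cases}$$

Then $L(X)$ is the disjoint union of the sets $O(Y)$ over $Y\in\mathrm{Pa}(X)$. Indeed, a parent that is a switch is live at $X$. A proper ancestor of a parent $Y$ is live at $X$ exactly when it is live at $Y$ and, if $Y$ is binary, does not belong to $I(Y)$. Finally, a binary $Y$ with $I(Y)\ne\emptyset$ is itself a switch.

A *setting* $c$ assigns to each switch $Z$ one of $\kappa(Z)$ values $c_Z$. For an action node this is the action taken. For a state node it is one of the words "min" and "max". Algorithm 1 builds tables $N_X$, indexed by settings of $L(X)$, and $M_X$, indexed by settings of $O(X)$. A table applied to a larger setting ignores the other coordinates.

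---

**Algorithm 1.** Strategy selection on a core.

1. For each node $X$, in topological order:
   - If $X$ is an action node, let $M_X(c)$ be the point mass at $c_X$.
   - Otherwise, let $N_X(c)=\Phi_X\big((M_Y(c))_{Y\in\mathrm{Pa}(X)}\big)$.
   - If $X$ is a state node and not a switch, let $M_X=N_X$.
   - If $X$ is a state node and a switch, consider the distributions $N_X(c')$ for which $c'$ agrees with $c$ on $L(X)\setminus I(X)$. Let $M_X(c)$ be one with the least or the greatest probability of $X=1$, as specified by $c_X$. Store the setting of $I(X)$ that attains it.
2. Find a setting $c$ maximizing $\sum_V N_V(c)$, where $V$ ranges over the value nodes.
3. For each state switch $X$, in reverse topological order, overwrite $c$ on $I(X)$ with the setting stored for $M_X(c)$.
4. Return the values of $c$ on the action nodes, and the maximum from Step 2.

---

**Proposition 2.** *Algorithm 1 returns an optimal strategy and its expected utility.*

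PROOF. Let $X_1,\dots,X_r$ be the state nodes in topological order. For $0\le k\le r$, define $U_k(c)$ as follows. Give each action node and each of $X_1,\dots,X_k$ its distribution $M_X(c)$, evaluate all other nodes by (1), and add the results at the value nodes. Then $U_0(c)$ is the expected utility of the strategy contained in $c$, and $U_r(c)=\sum_VN_V(c)$.

If $X=X_k$ is not a switch, then $U_k=U_{k-1}$. Suppose that it is a switch, and fix $c$ outside $I(X)\cup\{X\}$. The remaining coordinates affect only $X$, its descendants, and the nodes on the unforked paths from $I(X)$ to $X$. Before $X$, the nodes on these paths have no children off the paths.

In both $U_{k-1}$ and $U_k$, each descendant of $X$ is evaluated by (1), and exactly one of its parents is affected. Hence both functions equal $g(p)$ for the same affine function $g$, where $p$ is the probability assigned to $X=1$.

In $U_{k-1}$, the number $p$ ranges over a finite set as the setting of $I(X)$ varies. In $U_k$, it is the minimum or the maximum of that set. An affine function attains its maximum at one of these two points, so $\max U_k=\max U_{k-1}$. Moreover, the update for $X$ in Step 3 turns $c$ into a setting $c'$ with $U_{k-1}(c')=U_k(c)$. Thus Step 3 turns a maximizer of $U_r$ into a maximizer of $U_0$. □

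**Theorem 3.** *A polytree-shaped limid of width $w$ and length $b$ can be solved exactly in time $2^wb^{O(1)}$.*

PROOF. By Lemma 1 it suffices to consider the core. Each table built by the algorithm is indexed by at most $2^{w+1}$ settings. Its numbers have polynomial length, by the same induction on denominators as after (1). One pass through $N_X$ computes $M_X$. This bounds the cost of Steps 1 and 3.

For Step 2, attach to each node $X$ the bag $L(X)$, adding $X$ itself if it is a switch. If $Z$ is live at $X$, it is also live at every interior node of its path to $X$. The bags containing $Z$ therefore form a connected subgraph, so the core with these bags is a junction forest for the functions $N_V$.

We maximize their sum by nonserial dynamic programming [12]. Root each tree and proceed from the leaves. Each node adds its incoming messages, and its own $N_V$ if it is a value node. It then maximizes over the switches absent from the next bag. Every bag has at most $2^{w+1}$ settings, and backtracking recovers a maximizer. □

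**Corollary 4.** *A polytree-shaped limid with binary variables and $\ell$ value nodes can be solved exactly in time $2^\ell b^{O(1)}$.*

PROOF. Let $Z\in L(X)$. If $Z$ is not a parent of $X$, the next node on its path to $X$ is a binary interior node, so $Z$ is a fork. Each such fork has an arc leaving the tree formed by $X$ and its ancestors, and these arcs lead to distinct value nodes. Thus $|L(X)|\le\ell+|\mathrm{Pa}(X)|\le\ell+\log_2b$. □

## 4. Strategy Selection is Hard on Every Wide Polytree

We use the NP-complete *partition problem* [13] in the following form.

> Given nonnegative integers $z_1,\dots,z_n$, not all zero, are there signs $\tau_i\in\{-1,1\}$ such that $\sum_i\tau_iz_i=0$?

Our aim is to make the expected utility close to $\frac12-(\sum_i\tau_iz_i)^2$. The difficulty is that a utility cannot square an expectation. The reward chain shows one way around this.

Assume for the moment that all $z_i$ are positive, and let $s_i=z_1+\dots+z_i$. Let all variables take values in $\{-1,1\}$. Set $S_i=D_i$ with probability $z_i/s_i$, and $S_i=D_iS_{i-1}$ otherwise. With $y_0=0$, the numbers $y_i=s_iE[S_i\mid\delta]$ satisfy

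$$y_i=\delta_i(y_{i-1}+z_i),\qquad y_i^2-y_{i-1}^2=2z_iy_{i-1}+z_i^2 .$$

Thus $y_n$ ranges over all signed sums, while $y_n^2$ is an affine function of $y_1,\dots,y_{n-1}$. The utilities $V_i=-2z_{i+1}s_iS_i$ for $i<n$ and $V_n=\frac12-\sum_iz_i^2$ give exactly $E[U\mid\delta]=\frac12-y_n^2$.

In a general polytree we must also add partial sums from different branches, and their squares produce cross terms. We hide these terms in a small perturbation of the sum and recover them by subtraction. This is a polynomial counterpart of the device in [4], where a product of probabilities is balanced against a sum of costs.

### 4.1. Placing the Numbers

Let $H$ be a polytree shape of width $w>0$, and let $R$ be a node at which the width is attained. Put $L=L(R)$, and let $T$ be the union of the directed paths from $L$ to $R$. Every node of $T$ other than $R$ has exactly one child in $T$. We write $\mathrm{pa}(X)$ for the set of parents of $X$ in $T$.

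For $Z',Z\in L$, we say that $Z'$ *feeds* $Z$ if $Z$ is the next member of $L$ on the path from $Z'$ to $R$. In that case $Z$ is a binary interior node of the path. Since $Z'$ is live at $R$, we obtain:

$$\text{if $Z'$ feeds $Z$, then the path from $Z'$ to $Z$ is not unforked.}\tag{2}$$

A member $Z$ of $L$ is *initial* if it has no feeder, *serial* if it has exactly one feeder, denoted $Z^-$, and a *junction* otherwise. The initial nodes are the sources of $T$, and they include all action nodes in $L$. If $Z$ is serial, every node after $Z^-$ up to and including $Z$ has exactly one parent in $T$, since a second parent would supply a second feeder.

Give each initial node $Z$ a total of $\lfloor\log_2\kappa(Z)\rfloor$ *slots*, and each serial node one slot. The feeding relation is a forest whose leaves are the initial nodes, so there are fewer junctions than initial nodes. Consequently

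$$w\le\sum_{Z\text{ initial}}\big(\lceil\log_2\kappa(Z)\rceil+1\big)+\#\{\text{serial nodes}\}.$$

There are therefore at least $w/3$ slots, and at least $w/2$ if all action nodes are binary. Given a partition instance with no more numbers than slots, we put its numbers into distinct slots and fill the other slots with zeros. We write $z_Z$ for the number in the slot of a state node $Z$.

For each initial or serial state node $Z$, choose an unforked path from an action node to $Z$. Call its first node in $T$ the *gate* of $Z$, and call the part before the gate the *control path* of $Z$. By uniqueness of paths, the chosen path follows $T$ from the gate to $Z$.

An initial state node is thus its own gate. By (2), the gate of a serial node $Z$ lies strictly after $Z^-$ on the path from $Z^-$ to $Z$. The gates are therefore distinct state nodes, and the control paths are nonempty and pairwise disjoint.

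A node of $T$ that is neither initial nor the gate of a serial node is called a *mixing node*. In particular, $R$ is a mixing node.

### 4.2. The Numerical Parameters

A *label* of $X$ is an integer-valued function on its domain, which we also regard as a random variable. By Lemma 10 in the appendix, we can give any state node a label whose conditional mean, given the parents, is any prescribed rational-valued function. A nonbinary state node can be given two such labels at once. We specify the tables through these prescriptions.

Let $s=\sum_iz_i$, let $t$ be the number of nodes of $T$, and set

$$\varepsilon=\frac1{48s^3t^2}.$$

The labels $h_X$ are defined as follows.

1. The action node on the control path of $Z$ gets a label with range $\{-1,1\}$. Each later node of that path *copies* the label of its predecessor, meaning that its conditional mean is that label. We write $\sigma_Z$ for the sign selected by the strategy.
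2. For an initial action node $Z$, map its domain onto the set of sign vectors for its slots. Let $h_Z$ be the corresponding signed sum of its numbers.
3. For an initial state node $Z$, with parent $B$ on its control path, prescribe the mean $z_Zh_B$.
4. For the gate of a serial node $Z$, with parent $Y$ in $T$ and parent $B$ on the control path, prescribe the mean $h_B(h_Y+z_Z)$.
5. For a mixing node $X\ne R$, prescribe the mean
$$g_X=\sum_{Y\in\mathrm{pa}(X)}h_Y+\varepsilon\sum_{Y\neq Y'}h_Yh_{Y'},$$
where the second sum is over ordered pairs in $\mathrm{pa}(X)$. Define $g_R$ by the same formula.

Fix a strategy. Write $m_X=E[h_X]$ for $X\in T\setminus\{R\}$, and $m_R=E[g_R]$. Parents are independent, so at every mixing node

$$m_X=\sum_{Y\in\mathrm{pa}(X)}m_Y+\varepsilon q_X,\qquad q_X=\sum_{Y\ne Y'}m_Ym_{Y'}.\tag{3}$$

A mixing node with one parent in $T$ has the same mean as that parent. Hence a serial node $Z$ and its gate both have mean

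$$m_Z=\sigma_Z(m_{Z^-}+z_Z).\tag{4}$$

The quantity that we shall charge to the agent is

$$C=\sum_{Z\text{ initial}}m_Z^2+\sum_{Z\text{ serial}}\big(2z_Zm_{Z^-}+z_Z^2\big)+\sum_{X\text{ mixing}}q_X.\tag{5}$$

Let $y_X$ be the numbers produced by the same recursions as the $m_X$, with the same initial values and signs, but with $\varepsilon$ replaced by zero.

**Lemma 5.** *As the strategy varies, $y_R$ takes exactly the values $\sum_i\tau_iz_i$ with $\tau\in\{-1,1\}^n$. For every strategy, $|C-y_R^2|\le1/4$.*

PROOF. Regard the number of a serial node as located at its gate. We show by induction that $y_X$ ranges over exactly the signed sums of the numbers located at $X$ and at its ancestors in $T$.

This holds at initial nodes by construction. A mixing node adds sums that are controlled by disjoint sets of actions. At the gate of a serial node $Z$, the value $\sigma_Z(y_{Z^-}+z_Z)$ is again a signed sum. To obtain any desired signs, take $\sigma_Z$ to be the desired sign of $z_Z$, and choose for the earlier numbers their desired signs multiplied by $\sigma_Z$. This proves the first assertion.

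Now consider $y_X^2-\sum_{Y\in\mathrm{pa}(X)}y_Y^2$. It equals $y_X^2$ at an initial node, $2z_Zy_{Z^-}+z_Z^2$ at the gate of a serial node $Z$, and $\sum_{Y\ne Y'}y_Yy_{Y'}$ at a mixing node. The sum of these differences over $T$ telescopes to $y_R^2$. Thus (5), with $y$ in place of $m$, equals $y_R^2$. By Lemma 11 in the appendix, this substitution changes (5) by at most $1/4$. □

It remains to realize $C$ using the value nodes that $H$ provides. Summing $m_X-\sum_{Y\in\mathrm{pa}(X)}m_Y$ over $T$ gives

$$m_R=\sum_{Z\text{ initial}}m_Z+\sum_{Z\text{ serial}}(m_Z-m_{Z^-})+\varepsilon\sum_{X\text{ mixing}}q_X .$$

Using this to eliminate the $q_X$ from (5), we find

$$C=\frac{m_R}{\varepsilon}+\sum_{Z\text{ initial}}\Big(m_Z^2-\frac{m_Z}\varepsilon\Big)+\sum_{Z\text{ serial}}\Big(z_Z^2-\frac{m_Z}\varepsilon+\Big(2z_Z+\frac1\varepsilon\Big)m_{Z^-}\Big).$$

At an initial action node, $m_Z^2=E[h_Z^2]$, because the action is deterministic. At an initial state node, $m_Z^2=z_Z^2$.

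We can therefore define a *cost label* $\gamma_Z$ for each $Z\in L$. Start with $h_Z^2-h_Z/\varepsilon$ for an action node, with $z_Z^2-h_Z/\varepsilon$ for an initial or serial state node, and with zero for a junction. If $Z$ feeds a serial node $Z'$, add $(2z_{Z'}+1/\varepsilon)h_Z$. Since $\gamma_Z$ is a function of $h_Z$, it imposes no further condition on the table of $Z$. We have

$$C=\frac{m_R}\varepsilon+\sum_{Z\in L}E[\gamma_Z].\tag{6}$$

To bring these costs to value nodes, follow $T$ from each $Z\in L$ to the first node that is a fork or is $R$. This may be $Z$ itself. The nodes on the route other than $Z$ and $R$ are called *carriers*.

A carrier is an interior node of the path from $Z$ to $R$, and no fork precedes it on that path. Since $Z$ is live at $R$, every carrier is a nonbinary state node. It is therefore outside $L$, and it can hold a second label.

Call a carrier or a member of $L$ a *sender* if it is not a fork, and a *collector* if it is. The child of a sender is a carrier or $R$. We complete the limid as follows.

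6. Give each carrier $X$ a second label $\gamma_X$, whose conditional mean is the sum of $\gamma_Y$ over the senders $Y\in\mathrm{pa}(X)$.
7. Each collector $X$ has a child outside $T$. Choose a directed path through that child to a value node. Copy $\gamma_X$ along the path, and let the value node pay the negative of the label it receives.
8. Let $f=\frac12-g_R/\varepsilon-\sum_Y\gamma_Y$, where $Y$ ranges over the senders in $\mathrm{pa}(R)$. If $R$ is a value node, let its table be $f$. Otherwise, give $R$ a label with conditional mean $f$, copy it along a directed path to a value node, and let that node pay the label it receives.
9. Give all remaining state nodes uniform tables, and all remaining value nodes zero tables.

The control paths and the paths in items 7 and 8 are attached to $T$ by distinct arcs. They are therefore disjoint outside $T$, and no node receives conflicting prescriptions. Each $E[\gamma_Z]$ with $Z\in L$ travels to exactly one collector or to $R$, where it is subtracted from the utility. By (6),

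$$E[U\mid\delta]=\tfrac12-C.\tag{7}$$

### 4.3. Hardness and Classification

We can now state the main result.

**Theorem 6.** *Let $H$ be any polytree shape, and consider any partition instance with $n\le w(H)/3$ numbers. In time polynomial in $|H|$ and the length of the instance, one can construct a limid of shape exactly $H$ whose maximum expected utility is at least $1/4$ if the instance has a solution, and at most $-1/4$ otherwise. If all action nodes are binary, $n\le w(H)/2$ suffices.*

PROOF. There are at least $n$ slots, so we can carry out the construction on the core and extend it to $H$ by Lemma 1. If the instance has a solution, Lemma 5 gives a strategy with $y_R=0$ and $C\le1/4$. Otherwise $y_R$ is always a nonzero integer, and $C\ge3/4$. The two bounds follow from (7).

We now bound the length of the numbers. Let $\Lambda_X$ be the maximum of $1$ and the absolute values of all labels of $X$. Labels of action nodes have polynomial length. Every prescribed mean is a polynomial of degree at most one in the labels of each parent. It has polynomially many terms, and its coefficients have polynomial length. The cost label of a state node $Z\in L$ is affine in $h_Z$, again with coefficients of polynomial length. By Lemma 10, there is thus a number $\Gamma$ of polynomial length such that, for every state or action node $X$,

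$$\Lambda_X\le\Gamma\prod_{Y\in\mathrm{Pa}(X)}\Lambda_Y .$$

Since a node and its ancestors form a tree, induction gives $\Lambda_X\le\Gamma^{|H|}$. Labels are integers, and the denominators of the prescribed means divide $1/\varepsilon$. Each of the at most $|H|$ table entries therefore has polynomial length, and the entries can be computed in topological order in polynomial time. □

The utilities may be negative and exponentially large, so the constant gap is consistent with the approximation scheme of [3].

A class of shapes need not be computable, and its widths may be very sparse. To cover all classes we use the following form of the hypothesis of Impagliazzo, Paturi and Zane [14]. It is stronger than the usual form, in that it concerns circuits and all sufficiently large input sizes. A nonuniform form is used for a similar purpose in [9].

> *Nonuniform ETH.* There is a constant $c>0$ such that, for all sufficiently large $n$, every Boolean circuit deciding the satisfiability of 3-CNF formulas with at most $n$ variables and at most $n$ clauses has at least $2^{cn}$ gates.

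**Theorem 7.** *Let $\mathcal H$ be any class of polytree shapes.*

*(a) If $w(H)=O(\log|H|)$ on $\mathcal H$, then strategy selection on $\mathcal H$ is solvable in polynomial time.*

*(b) Otherwise, assuming nonuniform ETH, its decision version is not solvable in time $2^{o(w)}b^{O(1)}$, and in particular not in polynomial time.*

*(c) If, given $n$, a member of $\mathcal H$ of width at least $n$ can be constructed with time and size $n^{O(1)}$, then the decision version on $\mathcal H$ is NP-complete.*

PROOF. Part (a) follows from Theorem 3. Part (c) follows from membership in NP and from Theorem 6, applied to a shape of width at least $3n$ with threshold zero.

For (b), choose shapes $H_j\in\mathcal H$ with widths $w_j\to\infty$ and $\log|H_j|=o(w_j)$. The standard reduction [15, Section 34.5.5] maps a 3-CNF formula with at most $n$ variables and $n$ clauses to a subset sum instance with at most $4n$ numbers of $O(n)$ bits. Two additional numbers turn this into a partition instance.

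Put $n_j=\lfloor(w_j-6)/12\rfloor$, so that $4n_j+2\le w_j/3$. By Theorem 6, formulas with parameter $n_j$ reduce to limids of shape $H_j$ in time $(|H_j|+n_j)^{O(1)}=2^{o(n_j)}$. An algorithm running in time $2^{o(w)}b^{O(1)}$ would then decide them in time $2^{o(n_j)}$. Hardwiring $H_j$ and simulating the computation by a circuit, with polynomial overhead, gives circuits of size $2^{o(n_j)}$. This contradicts the hypothesis. □

The cost chains are binary polytrees of treewidth two. Applying (c) to them recovers the main theorem of [4].

## 5. Three Chains Account for Hardness

Under a closure condition on the class, the classification needs no form of ETH. A *minor* of a shape is obtained by repeating the following operations:

- deleting a node;
- lowering a cardinality, but not below two;
- *bypassing* a state node $Y$ that has a single parent $X$ with $\kappa(X)\le\kappa(Y)$, that is, deleting $Y$ and making $X$ a parent of all children of $Y$.

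Each of the three chains has the shorter chains of its kind as minors. Every connected subgraph of the core is an induced subgraph of the shape, and hence a minor.

**Lemma 8.** *Let $H$ be a polytree shape whose state and value nodes have at most $d$ parents. If none of the three chains of length $n$ is a minor of $H$, then $|L(R)|\le(d+1)^{n^2+n}$ for every node $R$ of the core.*

PROOF. Assume that $L=L(R)$ is nonempty, and let $T$ be the union of the paths from $L$ to $R$. Let $\nu(X)$ count the members of $L$ among $X$ and its ancestors in $T$. Starting at $R$, repeatedly move to a parent in $T$ with the largest $\nu$. This traces backwards a directed path $\Pi$ from a source $Z_0\in L$ to $R$.

Mark the interior nodes of $\Pi$ that belong to $L$ or have at least two parents in $T$. We have $\nu(Z_0)=1$. Along $\Pi$, the count is unchanged at unmarked interior nodes, and grows by a factor of at most $d+1$ at marked nodes and at $R$. It suffices to show that at most $n^2+n-1$ nodes are marked.

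Extend $\Pi$ to a directed path $\Pi^+$ ending at a value node. Divide the interior of $\Pi$ into *stretches* by cutting after each fork. An *entry* is an interior node of $\Pi$ with a parent outside $\Pi$. Each entry has an *inlet*, that is, a directed path from an action node that meets $\Pi^+$ only at that entry.

*At most $n$ stretches contain marked nodes.* We first show that each such stretch contains an entry. A node with two parents in $T$ is itself an entry. If a marked node $Z$ belongs to $L$, then it is binary, and a fork precedes it on $\Pi$ because $Z_0$ is live. An unforked path from an action node to $Z$ must join $\Pi$ after the last such fork. It therefore joins at an entry in the stretch of $Z$.

Suppose that $n$ stretches ending in forks contain entries $E_1,\dots,E_n$, in this order. Keep $\Pi$ from $E_1$ to the last of these forks, one inlet for each $E_i$, and a directed path from each of the forks that leaves $\Pi$ and ends at a value node. Delete everything else, make all variables binary, and bypass all state nodes except the $E_i$. The result is the reward chain of length $n$, a contradiction. At most one stretch does not end in a fork, so the claim follows.

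*Each stretch contains at most one member of $L$.* Otherwise the path between two of them would be unforked and would end at a binary node, so the earlier one would not be live at $R$.

Every marked node $E\notin L$ has a parent in $T$ outside $\Pi$. Choose $Z_E\in L$ whose path to $R$ joins $\Pi$ at $E$. Call $E$ *direct* if the path from $Z_E$ to $E$ is unforked, and *indirect* otherwise.

*There are at most $n-1$ indirect nodes.* Each indirect node has an inlet containing a fork outside $\Pi$. Given $n$ such nodes, keep their inlets and the part of $\Pi^+$ from the first of them onwards. For each inlet, also keep a directed path that leaves it at its fork and ends at a value node. Make all variables binary, and bypass all state nodes except the $n$ chosen ones. The result is the cost chain of length $n$, a contradiction.

*Each stretch contains at most $n-1$ direct nodes.* If $E$ is direct, then $E$ and the later nodes of its stretch have no preceding fork on the path from $Z_E$ to $R$. They are therefore nonbinary. Given direct nodes $E_1,\dots,E_n$ in one stretch, in this order, keep one inlet for each and the part of $\Pi^+$ from $E_1$ onwards. Make the nodes of $\Pi$ from $E_1$ up to, but excluding, $E_n$ ternary, and all other variables binary. Bypassing all state nodes except the $E_i$ gives the ternary chain of length $n$, a contradiction.

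Altogether, at most $(n-1)+n\big(1+(n-1)\big)=n^2+n-1$ nodes are marked. □

**Theorem 9.** *Let $\mathcal H$ be a class of polytree shapes closed under minors. If $\mathcal H$ contains all cost chains, all reward chains or all ternary chains, then the decision version of strategy selection on $\mathcal H$ is NP-complete. Otherwise, strategy selection on $\mathcal H$ is solvable in time $2^{(\log b)^{O(1)}}$, and in polynomial time if $\mathcal H$ has bounded in-degree. No bound on the cardinalities is required.*

PROOF. A chain of length $n$ has width at least $n$ and size $O(n)$, so the first assertion follows from Theorem 7(c).

In the other case, there is an $n$ such that no chain of length $n$ is a minor of any member of $\mathcal H$. Every cardinality is at most $|H|$, so Lemma 8 gives

$$w(H)\le(d+1)^{n^2+n}\lceil\log_2|H|\rceil,$$

where $d\le\log_2|H|$ is the largest in-degree of a state or value node. Both time bounds now follow from Theorem 3. □

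Under nonuniform ETH, the in-degree bound cannot be dropped from the polynomial case. The polytree shapes with no directed path of three arcs form a minor-closed class that contains no long chain. One of its members has a value node with $d$ binary state parents, each of which has $d$ binary action parents, and each action has a further value child of its own. This shape has width $d^2$ and size $2^{O(d)}$, so Theorem 7(b) applies to the class.

## 6. Conclusion

Strategy selection was known to be NP-complete on one family of binary polytrees [4] and on one family of ternary polytrees [2]. We showed that both are instances of a single phenomenon. Every polytree shape of switch width $w$ encodes all partition instances with at most $w/3$ numbers, and every tabular limid of that shape can be solved in time $2^wb^{O(1)}$. Under nonuniform ETH, logarithmic width is therefore necessary and sufficient for polynomial time. For minor-closed classes of bounded in-degree, three families of chains separate the polynomial cases from the NP-complete ones.

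Our bounds fix the exponent only up to a constant factor. Both also rely on the independence of the parents of a node, and we leave open a corresponding classification for loopy diagrams with prescribed cardinalities.

## Appendix A. Supplementary Results

The first lemma supplies the tables of Section 4.2. It is a vector form of Cooper's rescaling of utilities into probabilities [16].

**Lemma 10.** *Let $X$ be a state node, let $r\in\{1,2\}$ satisfy $r<\kappa(X)$, and let $g_1,\dots,g_r$ be rational-valued functions of $\mathrm{Pa}(X)$. Let $K$ be the least positive integer that bounds all $|g_j|$. There are a table for $X$ and labels $h_1,\dots,h_r$, bounded in absolute value by $3K$, such that $E[h_j\mid\mathrm{Pa}(X)]=g_j$ for each $j$.*

PROOF. Number the values of $X$ from zero. For $1\le j\le r$, put

$$P(X=j\mid\mathrm{Pa}(X))=\frac{g_j+K}{2rK}\in[0,1/r],$$

and assign the remaining probability to $X=0$. Let $h_j(x)=(2r-1)K$ if $x=j$, and $h_j(x)=-K$ otherwise. Then

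$$E[h_j\mid\mathrm{Pa}(X)]=-K+2rK\,P(X=j\mid\mathrm{Pa}(X))=g_j.\qquad\square$$

The second lemma completes the proof of Lemma 5.

**Lemma 11.** *In the notation of Section 4.2, replacing every $m_X$ by $y_X$ changes the right-hand side of (5) by at most $1/4$.*

PROOF. Let $e_X=|m_X-y_X|$, and let $n_X$ count $X$ and its ancestors in $T$. Put

$$\eta=4\varepsilon s^2t=\frac1{12st}\le s .$$

The numbers $y_Y$ for $Y\in\mathrm{pa}(X)$ are signed sums of disjoint groups of input numbers. Hence $\sum_{Y\in\mathrm{pa}(X)}|y_Y|\le s$.

We prove by induction that $e_X\le4\varepsilon s^2n_X$. The error is zero at initial nodes, and it is unchanged at the gate of a serial node. At a mixing node, the induction hypothesis gives $\sum_Ye_Y\le\eta$, so that $\sum_Y|m_Y|\le2s$ and $|q_X|\le4s^2$. By (3),

$$e_X\le\sum_{Y\in\mathrm{pa}(X)}e_Y+4\varepsilon s^2\le4\varepsilon s^2n_X .$$

Now consider the terms of (5). The terms of initial nodes do not change. The term of a serial node $Z$ changes by at most $2z_Ze_{Z^-}\le2s\eta$. The term of a mixing node changes by at most

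$$\sum_{Y\ne Y'}\big(e_Y|m_{Y'}|+|y_Y|e_{Y'}\big)\le2s\eta+s\eta=3s\eta .$$

There are $t$ terms, so the total change is at most $3s\eta t=1/4$. □
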